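\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[The bias of scalar ORC on point clouds]{The exact bias of scalar Ollivier-Ricci curvature on Euclidean point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\SORC}{\operatorname{SORC}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

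\begin{document}

\begin{abstract}
Hickok and Blumberg showed that a weighted sum of the Ollivier-Ricci curvatures at a node of a random geometric graph converges, after scaling, to the scalar curvature $S$, provided that the edge weights are exact geodesic distances. We study how far this hypothesis can be relaxed, for $N$ uniform samples from a closed manifold of dimension $n\geq2$ and connection threshold $\eps=N^{-\alpha}$ with $0<\alpha<\frac1{3n}$. With Euclidean distances the limit is $S+c_n(|H|^2+2|\II|^2)$ for an explicit $c_n>0$, so convergence to $S$ fails on every closed submanifold of Euclidean space. No fixed nonnegative Lipschitz weighting by edge length removes this bias. However, the bias vanishes on the longest edges, which recover Ricci curvature from Euclidean distances alone, and a signed weighting recovers $S$. We also show that relative errors of size $o(\eps^2)$ in geodesic edge weights are harmless, that errors of size $\OO(\eps^2)$ cannot asymptotically lower the average over the nodes, and that bounded i.i.d.\ noise of size $\eps^2$ strictly raises it.
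\end{abstract}

\maketitle

\section{Introduction}

A submanifold $M\subset\R^D$ is curved in two senses. Its Ricci curvature and its scalar curvature $S$ are \emph{intrinsic}: they depend only on distances measured within $M$. Its second fundamental form $\II$ and its mean curvature vector $H=\operatorname{tr}\II$ are \emph{extrinsic}: they describe how $M$ bends in the surrounding space. An estimate of scalar curvature from a point cloud has to separate the two.

Ollivier-Ricci curvature (ORC) \cite{ollivier} is a discrete analogue of Ricci curvature that is used, among other things, to analyze neighborhood graphs of point clouds \cite{saidi}. For an edge $(x,y)$ of weight $w(x,y)$ in a graph $G$, it is
\[
\kappa_G(x,y)=1-\frac{W_1^G(\mu_x^G,\mu_y^G)}{w(x,y)}\,,
\]
where $\mu_x^G$ is the uniform probability measure on the neighbors of $x$ and $W_1^G$ is the $1$-Wasserstein distance for the shortest-path metric. Van der Hoorn et al.\ \cite{hoorn} proved that scaled ORC converges to Ricci curvature on random geometric graphs, and Garc\'ia Trillos and Weber \cite{tw} obtained non-asymptotic bounds. Hickok and Blumberg \cite{hb} then introduced \emph{scalar Ollivier-Ricci curvature},
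\[
\SORC(x)=\frac1{\deg(x)}\sum_{y\sim x}w(x,y)^2\kappa_G(x,y)\,,
\]
and proved that $\widehat S(x):=2(n+2)^2\eps^{-4}\SORC(x)$ is a consistent estimator of $S(x)$. Here $n=\dim M$ and $\eps$ is the connection threshold. They point out that their sum favors long edges, on which their error bound is best.

The theorem of \cite{hb} takes $w$ to be the geodesic distance, whereas a point cloud supplies Euclidean distances. The two differ at third order, which is also the order at which curvature enters $W_1^G$. For this reason Euclidean distances are explicitly excluded in \cite{tw}, where it is proposed to correct them first with an estimate of $\II$. To our knowledge, the limit of ORC on the uncorrected graph has not been determined.

The closest result is due to Arnaudon, Li, and Petko \cite{alp}. They expand the ambient Wasserstein distance between two well-separated measures near a submanifold, in a principal direction $v$, and find the extrinsic quantity $\langle\II(v,v),H\rangle$. In a graph the two measures overlap and mass moves in hops of length at most $\eps$, and both features change the answer. Ache and Warren \cite{aw} recover Ricci curvature from ambient distances by a different construction, based on approximate Laplacians.

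\subsection*{Contributions}

We compute what ORC and SORC converge to when distances are inexact. In all of our results, $M$ is a smooth, closed, connected Riemannian manifold of dimension $n\geq2$, the $N$ nodes are independent and uniformly distributed, and $\eps=N^{-\alpha}$ with $0<\alpha<\frac1{3n}$. We write
\[
\eta_N=\eps+\frac{\log(N)^{p_n}}{N^{1/n}\eps^3}\,,\qquad p_2=\tfrac34\,,\qquad p_n=\tfrac1n\ \ (n\geq3)\,,
\]
so that $\eta_N\to0$. The \emph{Euclidean graph} on a sample from $M\subset\R^D$ joins distinct nodes with $|x-y|\leq\eps$ by an edge of weight $|x-y|$.

\begin{theorem*}[Theorem \ref{thm:euclid}]
There is an explicit $c_n>0$ such that, almost surely, the Euclidean graph satisfies
\[
\max_{x}\Big|\widehat S(x)-S(x)-c_n\big(|H|^2+2|\II|^2\big)(x)\Big|=\OO(\eta_N)\,.
\]
If $M$ lies in a ball of radius $R$, then the mean of the bias $c_n(|H|^2+2|\II|^2)$ over $M$ is at least $c_nn(n+2)/R^2$, with equality for the round sphere of radius $R$.
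\end{theorem*}

So there is no closed submanifold on which the theorem of \cite{hb} extends to Euclidean distances. Even the sign can be wrong: every $M$ has an isometric embedding for which SORC is eventually positive at every node (Example \ref{ex:nash}).

The theorem follows from a formula for single edges. It involves an explicit function $\Gamma_n(t)$ that lies between two positive multiples of $1-t$ (Definition \ref{def:gamma} and Lemma \ref{lem:gamma}).

\begin{theorem*}[Theorem \ref{thm:edge}, Euclidean case]
Almost surely, uniformly over the edges $(x,y)$ of the Euclidean graph,
\[
\frac{\kappa_G(x,y)}{\eps^2}=\frac{\Ric_x(v,v)}{2(n+2)}+\frac{|\II_x(v,v)|^2}{24}\,\Gamma_n(t)+\OO\Big(\frac{\eta_N}{t}\Big)\,,
\]
where $t=|x-y|/\eps$ and $v=\log_x(y)/|\log_x(y)|$.
\end{theorem*}

Because $\Gamma_n(1)=0$, the longest edges see only intrinsic curvature. They recover Ricci curvature from uncorrected Euclidean distances at the rate that \cite{tw} obtains from exact geodesic distances (Corollary \ref{cor:long}). This gives a second reason to favor long edges, and shows that the factor $w^2$ does not favor them enough. Replacing it by $w^k$ leaves a bias of exact order $1/k$, and every fixed nonnegative Lipschitz weighting leaves some bias. A signed polynomial weighting removes it (Corollary \ref{cor:weights}).

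Our formula covers any symmetric weight that differs from geodesic distance by a cubic term with a Lipschitz coefficient, up to fourth-order errors. Cubic terms of \emph{either} sign raise the limit of $\widehat S$ (Theorem \ref{thm:main}). For the average over the nodes, we prove a lower bound that requires no regularity of the errors.

\begin{theorem*}[Theorem \ref{thm:noise} and Corollary \ref{cor:noise}]
Take the graph defined by geodesic distances, keep its edges, and perturb its weights. The following hold almost surely.
\begin{enumerate}
\item If the relative errors are uniformly $o(\eps^2)$, then $\max_x|\widehat S(x)-S(x)|\to0$.
\item If they are uniformly $\OO(\eps^2)$, then $\liminf_N\frac1N\sum_x(\widehat S(x)-S(x))\geq0$.
\item If they equal $\eps^2Z_{xy}$, where the $Z_{xy}$ are copies of a bounded nonconstant random variable, independent of each other and of the nodes, then this limit inferior is strictly positive.
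\end{enumerate}
\end{theorem*}

Our proofs use several earlier ideas. The signed distance to a hypersurface is Ollivier's test function \cite{ollivier}, and we pass from the manifold to the sample with a transport map, as in \cite{tw,hb}. That a small perturbation of the distance cost produces a secondary problem along transport rays is familiar from the Monge problem \cite{ap}. That concave costs leave common mass in place and reverse the order of the rest is the theme of \cite{mccann}, and a reflection is also used in \cite{alp}. The new point is that the bound on the length of a hop makes the secondary problem periodic, and that this periodic problem can be solved exactly.

\section{Background and Assumptions}

\subsection{Riemannian geometry and curvature}

We write $d_M$ for geodesic distance, $B^M(x,r)$ for a closed geodesic ball, and $UM$ for the unit tangent bundle. The unit ball $B^n\subset\R^n$ has volume $v_n$. We write $\beta_r$ for the uniform probability measure on $rB^n$, and $\beta=\beta_1$. The translate of a measure $\lambda$ by a vector $u$ is $\lambda+u$. For a real number $r$, we write $\{r\}$ for its fractional part and $r^\pm=\max(\pm r,0)$.

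For $M\subset\R^D$, put
\[
Q=|H|^2+2|\II|^2\,.
\]
The Gauss equation gives $S=|H|^2-|\II|^2$. The mean of $\Ric_x(v,v)$ over unit vectors $v$ is $S(x)/n$. The mean of $|\II_x(v,v)|^2$ is $Q(x)/(n(n+2))$, by the formula for the fourth moments of the sphere (see, e.g., \cite[Section 2]{petrunin}).

\subsection{Random geometric graphs with approximate distances}

\begin{definition}\label{def:approx}
An \emph{approximate distance} is a continuous symmetric function $w\colon M\times M\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies
\begin{equation}\label{eq:approx}
w(x,\exp_x(rv))=r-a(x,v)r^3+\OO(r^4)\qquad\text{as }r\downarrow0\,,
\end{equation}
uniformly in $(x,v)\in UM$, for some Lipschitz function $a\colon UM\to\R$.
\end{definition}

The symmetry of $w$ implies that $a(x,-v)=a(x,v)$. Geodesic distance has $a=0$. Taylor expansion of a geodesic in $\R^D$ shows that Euclidean distance has
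\begin{equation}\label{eq:chord}
a(x,v)=\tfrac1{24}|\II_x(v,v)|^2\,.
\end{equation}

Given $w$, the graph $G=G_N$ has $N$ independent uniform points of $M$ as nodes. Distinct nodes with $w(x,y)\leq\eps$ are joined by an edge of weight $w(x,y)$, and $d_G$ is the shortest-path distance. We use the randomness of the nodes only through the following result.

\begin{theorem}[{\cite[Theorem 2]{gghs}}]\label{thm:transport}
There are constants $A$ and $C$, depending only on $M$, with the following property. With probability at least $1-CN^{-2}$, there is a measurable map $T$ from $M$ to the nodes such that every fiber of $T$ has volume $\vol(M)/N$ and
\[
\sup_{p\in M}d_M(p,Tp)\leq\delta:=A\log(N)^{p_n}N^{-1/n}\,.
\]
\end{theorem}

By the Borel--Cantelli lemma, almost surely $T$ exists for all large $N$. From now on we assume that $T$ exists and that $N$ is large, so \emph{all statements about $G$ hold almost surely for all sufficiently large $N$}. Since $\alpha<\frac1{3n}$, we may assume that $\delta\leq\eps^3$. We put
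\[
\tau=\eps^4+\delta=\OO(\eps^3\eta_N)\,.
\]
Constants $C$ and implied constants depend only on $M$ and $w$, unless we say otherwise.

\subsection{Ollivier-Ricci curvature and its weighted sums}

Our definition of $\kappa_G$ is that of \cite{hb}: the measure $\mu_x^G$ gives no mass to $x$, and we divide by the weight of the edge. The result whose limits we study is the following.

\begin{theorem}[\cite{hb}]\label{thm:hb}
If $w=d_M$ and $0<\alpha<\frac1{6n}$, then $\widehat S(x_N)-S(x_N)\to0$ in probability for a random node $x_N$.
\end{theorem}

\begin{definition}
A \emph{profile} is a Lipschitz function $\phi\colon[0,1]\to\R$ with $(n+2)\int_0^1\phi(t)t^{n+1}\,dt=1$. We set $\|\phi\|_{\Lip}=\sup|\phi|+\Lip(\phi)$ and
\[
\widehat S_\phi(x)=\frac{2(n+2)^2}{\eps^4\deg(x)}\sum_{y\sim x}\phi\Big(\frac{w(x,y)}\eps\Big)w(x,y)^2\kappa_G(x,y)\,.
\]
\end{definition}

For an integer $k\geq2$, the profile $\phi_k(t)=\frac{n+k}{n+2}t^{k-2}$ replaces $w^2$ by a multiple of $w^k$. In particular, $\widehat S=\widehat S_{\phi_2}$.

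\section{The bias of an edge comes from a transport problem on the circle}\label{sec:circle}

To motivate this section, suppose that $a>0$ and measure lengths in units of $\eps$. A hop of length $r\leq1$ is cheaper than its geodesic length by an amount proportional to $r^3$. A journey of length $r$ should therefore use hops that are as long as possible. It then saves $\lfloor r\rfloor+\{r\}^3=r-h(r)$, where
\[
h(r):=\{r\}-\{r\}^3\,.
\]
The function $h$ is nonnegative, $1$-periodic, and $2$-Lipschitz on $\R$. We will solve the transport problem with cost $h$ on each chord of the unit ball. The answer involves the following functions.

\begin{definition}\label{def:gamma}
For $t,b\in[0,1]$, let
\[
J(t,b)=\begin{cases}tb\,(1-t^2-b^2)\,,&t+b\leq1\,,\\ (1-t)(1-b)\big(1-(1-t)^2-(1-b)^2\big)\,,&t+b\geq1\,.\end{cases}
\]
For $z\in B^{n-1}$, let $\ell(z)=2\sqrt{1-|z|^2}$. Define
\[
L(t)=\frac1{v_n}\int_{B^{n-1}}J\big(t,\{\ell(z)\}\big)\,dz\,,\qquad \Gamma_n(t)=1-t^2-\frac{L(t)}t\quad(0<t\leq1)\,.
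\]
\end{definition}

The functions $J$ and $L$ are nonnegative and Lipschitz, and $L(0)=0$. Let $\psi$ be the $1$-periodic function with $\psi(u)=u-4u^3$ on $[-\frac12,\frac12]$. It is continuous, and $|\psi|\leq\frac12$.

\begin{lemma}\label{lem:potential}
For all real $p,q$, we have $\psi(q)-\psi(p)\leq h(q-p)$. Equality holds if $q=-p\in[0,\frac12]$ or if $q-p$ is an integer.
\end{lemma}
\begin{proof}
Both sides vanish when $q-p$ is an integer. By periodicity we may assume that $p,q\in[-\frac12,\frac12]$, and then
\[
\psi(q)-\psi(p)=(q-p)\big(1-(q-p)^2-3(q+p)^2\big)\,.
\]
If $q\geq p$, this is at most $h(q-p)$, with equality when $q=-p$. If $q<p$, put $r=p-q$. Since $|p+q|\leq1-r$, the expression is at most $r(1-r)(2-4r)\leq r(1-r)(2-r)=h(-r)$.
\end{proof}

For $t\in[0,1]$ and $j\in\{0,1\}$, let $\psi_j(u)=\psi\big(u-\frac{t-j}2\big)$.

\begin{lemma}\label{lem:interval}
Let $0\leq\ell<2$, $I=[-\frac\ell2,\frac\ell2]$, and $j=\lfloor\ell\rfloor$. There is a coupling $\pi$ of the Lebesgue measures on $I$ and $I+t$, concentrated on $\{(p,q):0\leq q-p\leq3\}$, such that
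\[
\int h(q-p)\,d\pi=\int_I\big(\psi_j(u+t)-\psi_j(u)\big)\,du=J(t,\{\ell\})\,.
\]
\end{lemma}
\begin{proof}
Leave the mass on $I\cap(I+t)$ in place. The remaining intervals $I_-=I\setminus(I+t)$ and $I_+=(I+t)\setminus I$ have length at most $1$, and $I_-$ lies to the left of $I_+$. Up to endpoints, each projects injectively to $\R/\mathbb Z$. Hence every coupling of the two projections lifts to a coupling of $I_-$ and $I_+$ with $0\leq q-p\leq\ell+t$.

On the circle, match the common part of the projections with itself. What remains are the negative and positive parts of the projection of $\mathbf 1_{I+t}-\mathbf 1_I$. Let $b=\{\ell\}$ and use the coordinate $u+\ell/2$. Full periods cancel, so this projection is also that of $\mathbf 1_{[t,t+b]}-\mathbf 1_{[0,b]}$. Its negative and positive parts are the arcs
\[
\big[(t+b-1)^+,\ \min(t,b)\big]\qquad\text{and}\qquad\big[\max(t,b),\ \min(t+b,1)\big]\,.
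\]
Now pass to the coordinate $u+\frac\ell2-\frac{t+b}2=u-\frac{t-j}2$. The arcs become $[-\frac{r_1}2,-\frac{r_0}2]$ and $[\frac{r_0}2,\frac{r_1}2]$, where $r_0=|t-b|$ and $r_1=\min(t+b,2-t-b)\leq1$. Match them by reflection in the origin. The total cost is
\[
\int_{r_0/2}^{r_1/2}h(2u)\,du=\frac12\int_{r_0}^{r_1}(r-r^3)\,dr=J(t,b)\,.
\]
By Lemma \ref{lem:potential}, $\psi_j(q)-\psi_j(p)=h(q-p)$ for every matched pair. Integrating against $\pi$ gives the other equality.
\end{proof}

The potential $\psi_{\lfloor\ell\rfloor}$ jumps when the chord length crosses $1$, so we must interpolate in order to use it on the ball. We write points of $\R^n$ as $(s,z)\in\R\times\R^{n-1}$, and $e_1=(1,0)$.

\begin{lemma}\label{lem:ball}
Let $t\in[0,1]$.
\begin{enumerate}
\item There is a coupling $\pi_t$ of $\beta$ and $\beta+te_1$ under which every displacement has the form $re_1$ with $0\leq r\leq3$, and the mean of $h(r)$ is $L(t)$.
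\item For small $\eps$, there is a function $\Psi\colon\R^n\to[-\frac12,\frac12]$ such that
\begin{gather*}
\Psi(s',z')-\Psi(s,z)\leq h(s'-s)+\eps^{-1/2}|z'-z|\,,\\
\int\big(\Psi(u+te_1)-\Psi(u)\big)\,d\beta(u)=L(t)+\OO(\eps)\,.
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), use the coupling of Lemma \ref{lem:interval} on each chord parallel to $e_1$.

For (2), note that $\ell(z)\geq1$ exactly when $|z|\leq\sqrt3/2$. Define
\[
\chi(z)=\min\big(1,\eps^{-1/2}(\sqrt3/2-|z|)^+\big)\,,\qquad\Psi(s,z)=\chi(z)\psi_1(s)+(1-\chi(z))\psi_0(s)\,.
\]
The first property follows from Lemma \ref{lem:potential} and $|\psi_1-\psi_0|\leq1$. For almost every $z$ outside an annulus of volume $\OO(\eps^{1/2})$, we have $\Psi(\cdot,z)=\psi_{\lfloor\ell(z)\rfloor}$, so the chord over $z$ contributes $J(t,\{\ell(z)\})$. On the annulus, $\ell(z)=1+\OO(\eps^{1/2})$. The function $\psi_j(\cdot+t)-\psi_j$ is bounded and has mean zero over a period, so its integral over such a chord is $\OO(\eps^{1/2})$ for both values of $j$. The annulus therefore changes the total by $\OO(\eps)$.
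\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\theta_n=v_n^{-1}\int_{B^{n-1}}(\ell(z)-1)^+\,dz>0$. For $0<t\leq1$,
\[
\theta_n(1-t)\leq\Gamma_n(t)\leq2(1-t)\,.
\]
\end{lemma}
\begin{proof}
The upper bound holds because $L\geq0$. Since $\int_{B^{n-1}}\ell(z)\,dz=v_n$,
\[
t\,\Gamma_n(t)=\frac1{v_n}\int_{B^{n-1}}\Big(\ell(z)(t-t^3)-J(t,\{\ell(z)\})\Big)\,dz\,.
\]
The integrand is nonnegative by Lemmas \ref{lem:potential} and \ref{lem:interval}. Both cases of the definition of $J$ give $J(t,b)\leq t(1-t)$, so the integrand is also at least $(\ell(z)-1)\,t(1-t)$.
\end{proof}

\section{Convergence of Ollivier-Ricci curvature with approximate distances}\label{sec:edge}

In this section we compute $W_1^G(\mu_x^G,\mu_y^G)$ up to an error $\OO(\tau)$. We first describe the weights and the measures in coordinates adapted to the edge. We then use the two parts of Lemma \ref{lem:ball} to prove matching upper and lower bounds.

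\subsection{A local model}\label{sec:local}

Fix a point $x\in M$ and an orthonormal frame at $x$ with first vector $v$. The frame identifies $T_xM$ with $\R^n$ and $v$ with $e_1$. Assign the coordinates $(s,z)$ to the point reached from $\exp_x(0,z)$ by following, for time $s$, the unit normal geodesic to the hypersurface $\exp_x(v^\perp)$, oriented by $v$. The lines on which $z$ is constant are geodesics, and the metric is
\begin{equation}\label{eq:metric}
ds^2+g_{ij}(s,z)\,dz^idz^j\,,\qquad g_{ij}=\delta_{ij}+\OO(s^2+|z|^2)\,.
\end{equation}
Indeed, the $z$-derivatives of $g_{ij}$ vanish at the origin as they do in normal coordinates, and the $s$-derivative vanishes because the hypersurface has zero second fundamental form at $x$. All estimates are uniform in the frame, by compactness. We identify points of $U=B^M(x,12\eps)$ with their coordinates, and we abbreviate $a=a(x,v)$.

The first lemma says that $w$ is a one-dimensional weight plus a quadratic penalty for sideways motion.

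\begin{lemma}\label{lem:weights}
Let $p=(s,z)$ and $p'=(s+\sigma,z')$ be distinct points of $U$. Put $r=d_M(p,p')$ and $\zeta=|z'-z|$. Then $|\sigma|\leq r$, $\zeta\leq\sqrt2\,r$, and
\[
\frac{\zeta^2}{8r}-C\eps^3r\ \leq\ w(p,p')-\big(|\sigma|-a|\sigma|^3\big)\ \leq\ \frac{3\zeta^2}r+C\eps^3r\,.
\]
\end{lemma}

Let $y=\exp_x(\rho v)$, where $0\leq\rho\leq\frac32\eps$, and let $P$ be parallel transport from $x$ to $y$. The Christoffel symbols are $\OO(\eps)$ on $U$. Therefore, for $|u|\leq2\eps$,
\begin{equation}\label{eq:exp}
\exp_xu=u+\OO(\eps^3)\,,\qquad\exp_yPu=u+\rho e_1+\OO(\eps^3)\,.
\end{equation}
Let $\lambda$ be the probability measure on
\[
\Omega=\{ru:|u|=1,\ 0\leq r\leq\eps+a(x,u)\eps^3\}\subset T_xM
\]
whose density at a vector $u$ is proportional to $1-\frac16\Ric_x(u,u)$. It is invariant under $u\mapsto-u$, and $\|\lambda-\beta_\eps\|_{TV}=\OO(\eps^2)$. Define
\[
\nu_x=(\exp_x)_*\lambda\,,\qquad\nu_y=(\exp_y\circ P)_*\lambda\,,\qquad m=\int s\,d\nu_y-\int s\,d\nu_x\,.
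\]

\begin{lemma}\label{lem:measures}
If $x'$ and $y'$ are nodes within distance $\delta$ of $x$ and $y$, respectively, then
\[
\|\mu_{x'}^G-T_*\nu_x\|_{TV}+\|\mu_{y'}^G-T_*\nu_y\|_{TV}=\OO(\tau/\eps)\,.
\]
Moreover,
\begin{equation}\label{eq:m}
m=\rho-\frac{\eps^2\rho}{2(n+2)}\Ric_x(v,v)+\OO(\eps^4)\,.
\end{equation}
\end{lemma}

We prove Lemmas \ref{lem:weights} and \ref{lem:measures} in Appendix \ref{sec:details}. Put $W=W_1^G(T_*\nu_x,T_*\nu_y)$.

\begin{lemma}\label{lem:reduce}
Any two nodes in $B^M(x,3\eps)$ are at graph distance at most $7\eps$, and every shortest path between them stays in $U$. For $x',y'$ as above, $W_1^G(\mu_{x'}^G,\mu_{y'}^G)=W+\OO(\tau)$.
\end{lemma}
\begin{proof}
Cut the geodesic between the two nodes into $12$ equal pieces and apply $T$ to the cut points. Consecutive nodes are equal or adjacent, and the total weight is at most $6\eps+\OO(\eps^3)$. A path of weight at most $7\eps$ has geodesic length at most $8\eps$, so it stays in $U$. The four measures in Lemma \ref{lem:measures} are supported in $B^M(x,3\eps)$, so the total variation bound changes $W_1^G$ by at most $7\eps\cdot\OO(\tau/\eps)$.
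\end{proof}

\subsection{Bounding $W$ from above}

\begin{lemma}\label{lem:paths}
Let $p\in B^M(x,3\eps)$.
\begin{enumerate}
\item If $p'=p+\sigma e_1$ with $0\leq\sigma\leq3\eps$, then
\[
d_G(Tp,Tp')\leq(1-a^+\eps^2)\sigma+a^+\eps^3h(\sigma/\eps)+C\tau\,.
\]
\item If $p'=p+\eps^2e_1+\OO(\eps^3)$, then $Tp\sim Tp'$ and $w(Tp,Tp')\leq s(p')-s(p)+C\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $T$ changes coordinates by $\OO(\delta)$. Part (2) is Lemma \ref{lem:weights} with $\zeta=\OO(\eps^3)$ and $r$ of order $\eps^2$.

For (1), consider a piece of the segment from $p$ to $p'$ with endpoints $q,q'$ and length $l\leq\eps$. Lemma \ref{lem:weights}, with $\zeta^2/r\leq\sqrt2\,\zeta=\OO(\delta)$, gives a constant $C_0$ such that
\begin{equation}\label{eq:hop}
w(Tq,Tq')\leq l-al^3+C_0\tau\,.
\end{equation}

Suppose that $a>0$. Cut the segment into $\lfloor\sigma/\eps\rfloor$ pieces of length $\eps$ and one of length $\eps\{\sigma/\eps\}$. Cut any piece longer than $\eps-C_0\tau$ into a piece of that length and a remainder. There are at most eight pieces, and by \eqref{eq:hop} each gives an edge or a repeated node. The cubes of their lengths sum to $\eps^2\sigma-\eps^3h(\sigma/\eps)+\OO(\tau)$. Summing \eqref{eq:hop} proves (1).

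Suppose that $a\leq0$. If $\sigma\leq\eps^{3/2}$, apply \eqref{eq:hop} once. Otherwise, cut the segment into $\OO(\eps^{-1/2})$ equal pieces with length between $\frac12\eps^{3/2}$ and $\eps^{3/2}$. The $s$-coordinates of the resulting nodes increase, so their increments sum to $\sigma+\OO(\delta)$. By Lemma \ref{lem:weights}, the weight of each edge exceeds its increment by at most $C(\eps^{9/2}+\delta^2\eps^{-3/2})$. The total excess is $\OO(\eps^4+\delta^2\eps^{-2})=\OO(\tau)$.
\end{proof}

For the rest of this section, $(x,y)$ is an edge and $t=w(x,y)/\eps$. By \eqref{eq:approx},
\begin{equation}\label{eq:rho}
\rho=\eps t+a\eps^3t^3+\OO(\eps^4)\,.
\end{equation}

\begin{lemma}\label{lem:upper}
We have $W\leq m-a^+\eps^3(t-L(t))+C\tau$.
\end{lemma}
\begin{proof}
First suppose that $\rho<2\eps^2$. Then $t=\OO(\eps)$, so by \eqref{eq:m} it suffices to show that $W\leq\rho+C\tau$. Couple $\exp_xu$ with $\exp_yPu$. Transporting $u$ along the geodesic from $x$ to $y$ and exponentiating gives a curve between these two points. Its velocity is the value, at distance $|u|$, of a Jacobi field with unit initial value and zero initial derivative. The curve therefore has length at most $(1+C\eps^2)\rho=\rho+\OO(\eps^4)$. The images of its endpoints under $T$ are equal or joined by an edge of weight at most $\rho+C\tau$.

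Now suppose that $\rho\geq2\eps^2$, and put $\rho'=\rho-2\eps^2$. We transport in three steps:
\begin{equation}\label{eq:three}
\nu_x\ \longrightarrow\ \lambda+\eps^2e_1\ \longrightarrow\ \lambda+(\rho-\eps^2)e_1\ \longrightarrow\ \nu_y\,.
\end{equation}
Moving unit mass from $p$ to $p'$ costs $d_G(Tp,Tp')$. The first step sends $\exp_xu$ to $u+\eps^2e_1$, and the third sends $u+(\rho-\eps^2)e_1$ to $\exp_yPu$. Together they increase the mean of $s$ by $m-\rho'$. By \eqref{eq:exp} and Lemma \ref{lem:paths}(2), they cost at most $m-\rho'+C\tau$.

For the second step, choose $\eps'=\eps-C\eps^3$ so that $\eps'B^n\subset\Omega$. Then $\lambda=(1-\vartheta)\beta_{\eps'}+\lambda'$, where $\lambda'$ is a nonnegative measure of mass $\vartheta=\OO(\eps^2)$. By \eqref{eq:rho}, the number $t'=\rho'/\eps'$ lies in $[0,1]$ and equals $t+\OO(\eps)$. Move the first summand by the coupling $\pi_{t'}$ of Lemma \ref{lem:ball}, dilated by $\eps'$, and translate $\lambda'$ by $\rho'e_1$. Every displacement has the form $\sigma e_1$ with $0\leq\sigma\leq3\eps$. The mean of $\sigma$ is $\rho'$. Since $h$ and $L$ are Lipschitz, the mean of $h(\sigma/\eps)$ is $L(t)+\OO(\eps)$. By Lemma \ref{lem:paths}(1), this step costs at most
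\[
\rho'-a^+\eps^2\rho'+a^+\eps^3L(t)+C\tau\,.
\]
Add the three costs and use $\eps^2\rho'=\eps^3t+\OO(\eps^4)$.
\end{proof}

\subsection{Bounding $W$ from below}

\begin{lemma}\label{lem:lower}
We have $W\geq m-a^+\eps^3(t-L(t))-C\tau$.
\end{lemma}
\begin{proof}
With $\Psi$ as in Lemma \ref{lem:ball}, define a function on $U$ by
\[
F(s,z)=(1-a^+\eps^2)s+a^+\eps^3\,\Psi(s/\eps,z/\eps)\,.
\]
Let $(p,p')$ be an edge with both ends in $U$, and use the notation of Lemma \ref{lem:weights}. Then $|\sigma|\leq r\leq\eps+C\eps^3$, and
\[
F(p')-F(p)\leq f(\sigma)+a^+\eps^{3/2}\zeta\,,\qquad f(\sigma):=(1-a^+\eps^2)\sigma+a^+\eps^3h(\sigma/\eps)\,.
\]
If $0\leq\sigma\leq\eps$, then $f(\sigma)=\sigma-a^+\sigma^3$. If $\sigma>\eps$, the same holds up to $\OO(\eps^5)$. If $\sigma<0$, then $f(\sigma)\leq0$ because $h(\sigma/\eps)\leq2|\sigma|/\eps$. In every case, $f(\sigma)\leq|\sigma|-a|\sigma|^3+C\eps^3r$. Also,
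\[
a^+\eps^{3/2}\zeta\leq\frac{\zeta^2}{8r}+2a^2\eps^3r\,.
\]
The lower bound in Lemma \ref{lem:weights} and the inequality $r\leq2w(p,p')$ now give
\[
F(p')-F(p)\leq(1+C\eps^3)\,w(p,p')\,.
\]
By Lemma \ref{lem:reduce}, it follows that $F$ is $(1+C\eps^3)$-Lipschitz for $d_G$ on the nodes in $B^M(x,3\eps)$. It is also $C$-Lipschitz for $d_M$, and $W\leq7\eps$. Therefore,
\[
W\geq\int F\circ T\,d(\nu_y-\nu_x)-C\eps^4\geq\int F\,d(\nu_y-\nu_x)-C\tau\,.
\]

The function $\Psi$ is bounded and $C\eps^{-1/2}$-Lipschitz. By \eqref{eq:exp}, \eqref{eq:rho}, and $\|\lambda-\beta_\eps\|_{TV}=\OO(\eps^2)$,
\[
\int\Psi(\cdot/\eps)\,d(\nu_y-\nu_x)=\int\big(\Psi(u+te_1)-\Psi(u)\big)\,d\beta(u)+\OO(\eps^{3/2})=L(t)+\OO(\eps)\,.
\]
Hence $\int F\,d(\nu_y-\nu_x)=(1-a^+\eps^2)m+a^+\eps^3L(t)+\OO(\eps^4)$. The lemma follows because $m=\eps t+\OO(\eps^3)$.
\end{proof}

\subsection{The curvature of an edge}

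\begin{theorem}\label{thm:edge}
Let $w$ be an approximate distance. Every edge $(x,y)$ of $G$ satisfies
\[
\Big|\frac{\kappa_G(x,y)}{\eps^2}-\frac{\Ric_x(v,v)}{2(n+2)}-a(x,v)^+\,\Gamma_n(t)-a(x,v)^-\,t^2\Big|\leq\frac{C\eta_N}t\,,
\]
where $t=w(x,y)/\eps$ and $v=\log_x(y)/|\log_x(y)|$.
\end{theorem}
\begin{proof}
We have $t-L(t)=t^3+t\,\Gamma_n(t)$. Lemmas \ref{lem:reduce}, \ref{lem:upper}, and \ref{lem:lower}, together with \eqref{eq:m} and \eqref{eq:rho}, give
\[
\eps t-W_1^G(\mu_x^G,\mu_y^G)=\eps^3t\Big(\frac{\Ric_x(v,v)}{2(n+2)}-at^2+a^+t^2+a^+\Gamma_n(t)\Big)+\OO(\tau)\,.
\]
Divide by $\eps^3t$ and use $a^+-a=a^-$.
\end{proof}

\begin{corollary}\label{cor:long}
In the Euclidean graph, every edge with $|x-y|\geq\eps-\eps^2$ satisfies
\[
\Big|\frac{\kappa_G(x,y)}{\eps^2}-\frac{\Ric_x(v,v)}{2(n+2)}\Big|\leq C\eta_N\,.
\]
Every node has such an edge within angle $\OO(\eps^2)$ of every tangent direction.
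\end{corollary}
\begin{proof}
By \eqref{eq:chord}, $a^-=0$, and by Lemma \ref{lem:gamma}, $0\leq\Gamma_n(t)\leq2\eps$. Given a unit vector $u\in T_xM$, take $y=T(\exp_x((\eps-\frac12\eps^2)u))$.
\end{proof}

\section{Main Results}

\subsection{The limit of a weighted sum}

For a node $x$ and another node $y$ near it, let $u_y\in T_xM$ be the vector of length $w(x,y)/\eps$ in the direction of $\log_x(y)$. Put $u_x=0$.

\begin{lemma}\label{lem:quadrature}
For every node $x$ and every Lipschitz function $f$ on the unit ball of $T_xM$,
\[
\Big|\frac1{\deg(x)}\sum_{y\sim x}f(u_y)-\int f\,d\beta\Big|\leq C\eps^2\Lip(f)\,.
\]
\end{lemma}
\begin{proof}
We may assume that $f(0)=0$, and we extend $f$ to $T_xM$ with the same Lipschitz constant. Let $u$ have law $\beta$. By Lemma \ref{lem:measures}, the law of $y=T(\exp_x(\eps u))$ is within $\OO(\eps^2)$ of $\mu_x^G$ in total variation. By \eqref{eq:approx} and $\delta\leq\eps^3$, this $y$ satisfies $u_y=u+\OO(\eps^2)$.
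\end{proof}

Let $A_\pm(x)$ be the mean of $a(x,v)^\pm$ over the unit vectors $v\in T_xM$. For a profile $\phi$, define
\[
B_\phi(x)=2n(n+2)^2\int_0^1\phi(t)\Big(A_+(x)\Gamma_n(t)+A_-(x)t^2\Big)t^{n+1}\,dt\,.
\]

\begin{theorem}\label{thm:main}
Let $w$ be an approximate distance. Simultaneously for all nodes $x$ and all profiles $\phi$,
\[
\big|\widehat S_\phi(x)-S(x)-B_\phi(x)\big|\leq C\big(\eta_N\|\phi\|_{L^1}+\eps^2\|\phi\|_{\Lip}\big)\,.
\]
If $\phi\geq0$, then $B_\phi(x)\geq0$, with equality if and only if $a(x,\cdot)$ vanishes identically.
\end{theorem}
\begin{proof}
For $0<t\leq1$ and $|v|=1$, define
\[
f(tv)=2(n+2)^2\phi(t)\,t^2\Big(\frac{\Ric_x(v,v)}{2(n+2)}+a(x,v)^+\Gamma_n(t)+a(x,v)^-t^2\Big)\,,\qquad f(0)=0\,.
\]
The functions $t\,a(x,v)^\pm$ and $t\,\Gamma_n(t)$ are bounded Lipschitz functions of $tv$, so $\Lip(f)\leq C\|\phi\|_{\Lip}$. In polar coordinates, $\int f\,d\beta=S(x)+B_\phi(x)$. By Theorem \ref{thm:edge},
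\[
\Big|\widehat S_\phi(x)-\frac1{\deg(x)}\sum_{y\sim x}f(u_y)\Big|\leq\frac{C\eta_N}{\deg(x)}\sum_{y\sim x}\big|\phi(|u_y|)\big|\,.
\]
Applying Lemma \ref{lem:quadrature} to both sums proves the estimate. The last assertion holds because $\Gamma_n>0$ on $(0,1)$ and $a$ is continuous.
\end{proof}

For $a=0$ and $\phi=1$, this gives Theorem \ref{thm:hb} almost surely, uniformly over the nodes, and for all $\alpha<\frac1{3n}$. For every approximate distance with $a\not\equiv0$, the bias is positive on a nonempty open set, so the conclusion of Theorem \ref{thm:hb} fails.

\subsection{Euclidean distances}

For a profile $\phi$, put
\[
c(\phi)=\frac{n+2}{12}\int_0^1\phi(t)\Gamma_n(t)t^{n+1}\,dt\,,\qquad c_n=c(\phi_2)>0\,.
\]

\begin{theorem}\label{thm:euclid}
Let $M\subset\R^D$, and fix a profile $\phi$. The Euclidean graph satisfies
\[
\max_x\big|\widehat S_\phi(x)-S(x)-c(\phi)Q(x)\big|=\OO(\eta_N)\,,
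\]
where the implied constant also depends on $\phi$. In particular, the bias of $\widehat S$ is $c_nQ$. Moreover:
\begin{enumerate}
\item At every point, $Q\geq\max\big(\frac{n+2}{n-1}S,\,-2S\big)$.
\item If $M$ lies in a ball of radius $R$, then the mean of $Q$ over $M$ is at least $n(n+2)/R^2$.
\end{enumerate}
The round sphere of radius $R$ attains equality in both bounds.
\end{theorem}
\begin{proof}
By \eqref{eq:chord}, $A_-=0$ and $A_+=Q/(24n(n+2))$. Hence $B_\phi=c(\phi)Q$, and Theorem \ref{thm:main} gives the estimate. For (1), the Gauss equation and the Cauchy--Schwarz inequality give
\[
(n-1)Q-(n+2)S=3(n|\II|^2-|H|^2)\geq0\,,\qquad Q+2S=3|H|^2\geq0\,.
\]
For (2) we use a classical argument (see \cite[Lemma 3.1]{petrunin}). Center the ball at the origin. Integrating $\frac12\Delta|x|^2=n+\langle H,x\rangle$ over $M$ shows that the mean of $|H|$ is at least $n/R$. So the mean of $|H|^2$ is at least $n^2/R^2$, and $Q\geq(1+\frac2n)|H|^2$. On the sphere, $|H|^2=n^2/R^2$ and $|\II|^2=n/R^2$.
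\end{proof}

Call an estimator \emph{consistent} if its largest deviation from $S$ over the nodes tends to $0$ almost surely.

\begin{corollary}\label{cor:weights}
For the Euclidean graph on any closed connected $M\subset\R^D$ of dimension $n\geq2$, the following hold.
\begin{enumerate}
\item For a fixed profile, $\widehat S_\phi$ is consistent if and only if $c(\phi)=0$. No nonnegative profile satisfies this condition.
\item For every integer $k\geq2$,
\[
\frac{\theta_n}{12(n+k+1)}\leq c(\phi_k)\leq\frac1{6(n+k+1)}\,.
\]
If $k=k_N=o(1/\eps)$, then $\widehat S_{\phi_k}$ is consistent if and only if $k_N\to\infty$.
\item There is a polynomial profile $\phi$, depending only on $n$, with $\max_x|\widehat S_\phi(x)-S(x)|=\OO(\eta_N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:euclid}(2), $Q$ is positive on a nonempty open set. Together with Lemma \ref{lem:gamma}, this proves (1). The bounds in (2) follow from Lemma \ref{lem:gamma} and $(n+k)\int_0^1t^{n+k-1}(1-t)\,dt=1/(n+k+1)$. Since $\|\phi_k\|_{L^1}\leq1$ and $\|\phi_k\|_{\Lip}=\OO(k^2)$, the error in Theorem \ref{thm:main} is $\OO(\eta_N+\eps^2k^2)$, which proves the rest of (2). For (3), fix $k$ with $c(\phi_k)<c_n$ and take
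\[
\phi=\frac{c_n\phi_k-c(\phi_k)\phi_2}{c_n-c(\phi_k)}\,.\qedhere
\]
\end{proof}

\subsection{Arbitrary errors in the edge weights}

In this subsection $G$ is the graph defined by $w=d_M$. We keep its edges and replace its weights by
\[
\tilde w=d_M+e\,,\qquad|e(x,y)|\leq\Lambda\eps^2d_M(x,y)\,.
\]
Here $e$ is any symmetric function on the edges, and it may depend on the sample. We put $e(x,x)=0$. Tildes denote quantities computed from $\tilde w$; in particular, $\widetilde S$ is the resulting value of $\widehat S$. Constants may now depend on the fixed number $\Lambda$.

We measure how far $e$ is from being additive along geodesics. For $\xi\in UM$, let $\gamma_\xi$ be the geodesic with initial velocity $\xi$. Choose $\xi\in UM$ and $r\in[\frac\eps8,\frac\eps4]$ uniformly and independently, and let $X_j=T(\gamma_\xi(jr))$. Define
\[
\mathcal D(e)=\eps^{-3}\,\E_{\xi,r}\big|e(X_0,X_1)+e(X_1,X_2)-e(X_0,X_2)\big|\,.
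\]

\begin{theorem}\label{thm:noise}
There is a constant $c'_n>0$, depending only on $n$, such that simultaneously for all such $e$,
\[
\frac1N\sum_x\big(\widetilde S(x)-S(x)\big)\geq c'_n\,\mathcal D(e)-C\eta_N\,.
\]
\end{theorem}
\begin{proof}
The idea is that the errors cancel on average if mass is simply translated, while any failure of additivity allows a cheaper plan.

For $0\leq r\leq\eps-2\delta$, let $E(\xi,r)=e(T\gamma_\xi(0),T\gamma_\xi(r))$, so that $|E|\leq\Lambda\eps^3$. Define
\begin{gather*}
\Theta(\xi,r)=E(\xi,r)+E(\dot\gamma_\xi(r),r)-E(\xi,2r)\,,\\
V(\xi,r)=\begin{cases}\Theta(\xi,r)^+\,,&\eps/8\leq r\leq\eps/4\,,\\ \Theta(\xi,r/2)^-\,,&\eps/4<r\leq\eps/2\,,\\ 0\,,&\text{otherwise}\,.\end{cases}
\end{gather*}

We first bound the curvature of one edge. Fix a point $x\in M$ and a frame as in Section \ref{sec:local}, and put $\xi=(x,v)$. Let $2\eps^2\leq\rho\leq\eps-2\delta$ and $\rho'=\rho-2\eps^2$. The nodes $x'=Tx$ and $y'=T\gamma_\xi(\rho)$ are adjacent. For $|u|\leq\eps$, let $\xi_u\in UM$ be the vector $\partial_s$ at the point $p_u=u+\eps^2e_1$. Let $\lambda_0$ be the restriction of $\frac14\beta_\eps$ to $\frac\eps2B^n$, which has mass $2^{-n-2}$.

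Graph distances change by a factor $1+\OO(\eps^2)$, so the last assertion of Lemma \ref{lem:reduce} still holds. We again use the three steps \eqref{eq:three}. The first and third use single edges of length $\OO(\eps^2)$, on which $e=\OO(\eps^4)$, so they still cost at most $m-\rho'+C\tau$. In the second step, start with the plan that moves each $p_u$ to $p_u+\rho'e_1$ in one hop. This hop costs at most $\rho'+E(\xi_u,\rho')+2\delta$. We improve the plan in two cases, using the fact that the coordinate lines are geodesics.
\begin{itemize}
\item If $\eps/8\leq\rho'\leq\eps/4$, then $\lambda_0+(\lambda_0+\rho'e_1)\leq\frac12\beta_\eps\leq\lambda$. On the part of $\lambda_0$ where $\Theta(\xi_u,\rho')>0$, we may therefore merge the two moves $p_u\to p_u+\rho'e_1$ and $p_u+\rho'e_1\to p_u+2\rho'e_1$ into one hop, leaving the mass at the midpoint in place.
\item If $\eps/4<\rho'\leq\eps/2$, then on the part of $\lambda_0$ where $\Theta(\xi_u,\rho'/2)<0$, we split the hop at its midpoint.
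\end{itemize}
In either case our bound on the cost drops by $\int V(\xi_u,\rho')\,d\lambda_0(u)+\OO(\delta)$. Replacing $\lambda$ by $\beta_\eps$ in the integral of $E$ costs $\OO(\eps^5)$. We also have $\tilde w(x',y')=\rho+E(\xi,\rho)+\OO(\delta)$. By \eqref{eq:m}, we conclude that $\tilde w\tilde\kappa\geq Y-C\tau$ on the edge $(x',y')$, where
\[
Y=\frac{\eps^2\rho\Ric_x(v,v)}{2(n+2)}+E(\xi,\rho)-\int E(\xi_u,\rho')\,d\beta_\eps(u)+\int V(\xi_u,\rho')\,d\lambda_0(u)\,.
\]
Since $Y=\OO(\eps^3)$ and $0<\tilde w=\rho+\OO(\eps^3)$,
\begin{equation}\label{eq:oneedge}
\tilde w(x',y')^2\,\tilde\kappa(x',y')\geq\rho Y-C\eps\tau\,.
\end{equation}

Next we average over the orthonormal frame bundle, and denote this average by a bar. Fix $u$. Orthonormalizing the coordinate vectors at $p_u$, starting with $\partial_s$, defines a map from the frame bundle to itself. It depends smoothly on $p_u\in\R^n$ and is the identity when $p_u=0$. It is therefore a diffeomorphism with Jacobian $1+\OO(\eps)$. So for a uniformly random frame, $\xi_u$ has density $1+\OO(\eps)$ with respect to the uniform measure on $UM$. Because $E$ and $V$ are $\OO(\eps^3)$,
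\begin{equation}\label{eq:Ybar}
\overline Y(\rho)=\frac{\eps^2\rho\,\overline S}{2n(n+2)}+\overline E(\rho)-\overline E(\rho-2\eps^2)+2^{-n-2}\,\overline V(\rho-2\eps^2)+\OO(\eps^4)\,.
\end{equation}

Finally, we sum over the edges. Theorem \ref{thm:edge} with $a=0$ gives $d_M(x,y)-W_1^G(\mu_x^G,\mu_y^G)=\OO(\eps^3)$ on every edge $(x,y)$. The perturbation changes both terms by $\OO(\eps^3)$, so $\tilde w^2\tilde\kappa=\OO(\eps^4)$ on every edge. If $x$ is uniform in $M$, then $Tx$ is a uniform node. By Lemma \ref{lem:measures}, $\mu_{Tx}^G$ is within $\OO(\eps^2)$ in total variation of the image under $T\circ\exp_x$ of $\beta_\eps$ restricted to $2\eps^2\leq|u|\leq\eps-2\delta$. Hence \eqref{eq:oneedge} gives
\[
\frac1N\sum_x\widetilde{\SORC}(x)\geq\int_{2\eps^2}^{\eps-2\delta}\overline Y(\rho)\,n(\rho/\eps)^n\,d\rho-C\eps\tau\,.
\]
Insert \eqref{eq:Ybar}. The first term contributes $\eps^4\overline S/(2(n+2)^2)+\OO(\eps^6)$. The function $n(\rho/\eps)^n$, extended by zero outside the interval of integration, has total variation at most $2n$. Shifting it by $2\eps^2$ changes it by $\OO(\eps^2)$ in $L^1$, so the two terms with $\overline E$ together contribute $\OO(\eps^5)$. The term with $\overline V$ contributes at least
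\[
2^{-n-2}\,n8^{-n}\int_{\eps/8}^{\eps/4}\overline{|\Theta|}(r)\,dr=2^{-n-5}\,n8^{-n}\,\eps^4\,\mathcal D(e)\,.
\]
Multiply by $2(n+2)^2\eps^{-4}$ and use $\frac1N\sum_xS(x)=\overline S+\OO(\delta)$.
\end{proof}

\begin{corollary}\label{cor:noise}
The following hold almost surely.
\begin{enumerate}
\item If the maximum of $|e|/d_M$ over the edges is $o(\eps^2)$, then $\max_x|\widetilde S(x)-S(x)|\to0$.
\item Let $\tilde w(x,y)=(1+\eps^2Z_{xy})d_M(x,y)$, where the $Z_{xy}$, one for each edge, are copies of a bounded nonconstant random variable $Z$ that are independent of each other and of the nodes. Then
\[
\liminf_{N\to\infty}\frac1N\sum_x\big(\widetilde S(x)-S(x)\big)\geq\frac{c'_n}5\,\min_{b\in\R}\E|Z-b|>0\,.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In (1), all weights and Wasserstein distances change by a factor $1+o(\eps^2)$. So $w^2\kappa_G=w(w-W_1^G)$ changes by $o(\eps^4)$, and Theorem \ref{thm:main} with $a=0$ applies.

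For (2), condition on the nodes and fix $T$. The three edges in the definition of $\mathcal D(e)$ are distinct, and $d_M(X_0,X_2)\geq\eps/5$. Integrating first over $Z_{X_0X_2}$ gives $\E\,\mathcal D(e)\geq\frac15\min_b\E|Z-b|$. Changing one variable $Z_{xy}$ changes $\mathcal D(e)$ by at most $Cq_{xy}$, where $q_{xy}$ is the probability that $\{x,y\}\subset\{X_0,X_1,X_2\}$. We have $\sum q_{xy}=3$. The geodesic flow preserves the uniform measure on $UM$, so each $X_j$ is a uniform node and $q_{xy}\leq3/N$. Hence $\sum q_{xy}^2\leq9/N$. By McDiarmid's bounded differences inequality \cite{mcdiarmid}, the probability that $\mathcal D(e)<\E\,\mathcal D(e)-N^{-1/4}$ is at most $\exp(-\sqrt N/C)$. The Borel--Cantelli lemma and Theorem \ref{thm:noise} complete the proof.
\end{proof}

\section{Examples}

\begin{example}[Dimension three]
When $n=3$, the substitution $\ell=\ell(z)$ turns $dz/v_3$ into $\frac38\ell\,d\ell$. Hence $L(t)=\frac38\int_0^1(2b+1)J(t,b)\,db$, and integration gives
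\[
\Gamma_3(t)=\frac{129-90t^2-45t^3+6t^4}{160}\,,\qquad c_3=\frac{6707}{322560}\approx0.0208\,.
\]
On the unit sphere $S^3\subset\R^4$, the estimator $\widehat S$ converges to $6$ with geodesic distances and to $6+15c_3\approx6.31$ with Euclidean distances.
\end{example}

\begin{example}[Flat tori]
The product of $n$ circles of radius $r$ in $\R^{2n}$ is flat and has $|H|^2=|\II|^2=n/r^2$. With Euclidean distances, $\widehat S$ converges uniformly to the positive constant $3nc_n/r^2$.
\end{example}

\begin{example}[Any metric can appear positively curved]\label{ex:nash}
Embed $M$ isometrically in some $\R^D$ by Nash's theorem \cite{nash}. Then apply the unit-speed helix
\[
s\mapsto\frac1{\sqrt2\,\omega}(\cos\omega s,\ \sin\omega s,\ \omega s)
\]
to each coordinate. This is an isometric embedding $\R^D\to\R^{3D}$, and its second fundamental form at a unit vector $v$ has squared norm $\frac{\omega^2}2\sum_iv_i^4\geq\omega^2/(2D)$. The second fundamental form of the composition is the orthogonal sum of those of the two embeddings. Therefore $Q\geq n(n+2)\omega^2/(2D)$ on all of $M$, while $S$ is unchanged. For a sufficiently large fixed $\omega$, the limit $S+c_nQ$ exceeds any prescribed constant at every point. This holds even if $M$ is hyperbolic.
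\end{example}

\section{Conclusions}

We have shown that scalar Ollivier-Ricci curvature tolerates relative errors of size $o(\eps^2)$ in the edge weights, and that this order cannot be improved. Euclidean distances miss it on every closed submanifold. Independent noise of size $\eps^2$ does not average out, even when it has mean zero, because an optimal plan prefers the edges whose weights happen to be too small.

For Euclidean distances, the bias of an edge is a geometric factor times a universal function of its relative length. It can therefore be removed without estimating geodesic distances or second fundamental forms, either by concentrating the sum on the longest edges or by using a signed profile.

Our analysis assumes uniform sampling, a manifold without boundary, and one connection threshold for all nodes. We do not claim that the range $\alpha<\frac1{3n}$ or the rate $\eta_N$ is optimal.

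\appendix
\section{Technical Details}\label{sec:details}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
On a coordinate ball of fixed radius, the metric \eqref{eq:metric} lies between $ds^2+\frac12|dz|^2$ and $ds^2+2|dz|^2$. Hence $\sigma^2+\frac12\zeta^2\leq r^2\leq\sigma^2+2\zeta^2$. This gives $|\sigma|\leq r$, $\zeta\leq\sqrt2\,r$, and
\begin{equation}\label{eq:excess}
\frac{\zeta^2}{4r}\leq r-|\sigma|\leq\frac{2\zeta^2}r\,.
\end{equation}
In particular, $r-|\sigma|=\OO(\zeta)$. Let $u$ be the initial unit vector of the geodesic from $p$ to $p'$. In coordinates, $p'-p=ru+\OO(\eps r^2)$, so $u$ is within $\OO(\eps+\zeta/r)$ of $e_1$ or $-e_1$. Since $a(\cdot,\cdot)$ is Lipschitz and even in the vector, $a(p,u)=a+\OO(\eps+\zeta/r)$. Also $r^3=|\sigma|^3+\OO(\zeta r^2)$ and $r\leq24\eps$. So \eqref{eq:approx} gives
\[
\big|w(p,p')-r+a|\sigma|^3\big|\leq C_1(\eps r^3+\zeta r^2)\,.
\]
Combine this with \eqref{eq:excess} and the inequality $C_1\zeta r^2\leq\zeta^2/(8r)+2C_1^2r^5$.
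\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:measures}]
We prove the total variation bound for $y'$; the bound for $x'$ is the case $\rho=0$. The fibers of $T$ have equal volume, so $\mu_{y'}^G$ is the image under $T$ of normalized volume on $\mathcal N=\{p\in M:Tp\sim y'\}$. This set contains every point whose distance from $y$ is strictly between $2\delta$ and $\eps/2$. It contains no point at distance more than $2\eps$ from $y$, by \eqref{eq:approx} and because $w$ is bounded below away from the diagonal.

Let $p=\exp_y(rPu)$, where $|u|=1$ and $\eps/2\leq r\leq2\eps$. The geodesic from $y'$ to $Tp$ has length $r+\OO(\delta)$, and its initial vector is within $\OO(\eps)$ of $(x,u)$ in $UM$. Therefore,
\[
w(y',Tp)=r-a(x,u)r^3+\OO(\tau)\,.
\]
The function $r-a(x,u)r^3$ has derivative $1+\OO(\eps^2)$, and it equals $\eps+\OO(\eps^5)$ at $r=\eps+a(x,u)\eps^3$. So $\mathcal N$ and $\exp_y(P\Omega)$ differ only within a shell of thickness $\OO(\tau)$ and a ball of radius $2\delta$. These have total volume $\OO(\eps^{n-1}\tau)$, whereas $\Omega$ has volume of order $\eps^n$. On $\Omega$, the pullback of the volume form under $\exp_y\circ P$ has density
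\[
1-\tfrac16\Ric_y(Pu,Pu)+\OO(\eps^3)=1-\tfrac16\Ric_x(u,u)+\OO(\eps^3)\,.
\]
Hence normalized volume on $\mathcal N$ is within $\OO(\tau/\eps+\eps^3)=\OO(\tau/\eps)$ of $\nu_y$ in total variation. Applying $T$ does not increase this distance.

To prove \eqref{eq:m}, expand $u\mapsto s(\exp_yPu)$ to third order. The odd terms integrate to zero because $\lambda$ is symmetric, and the matrix of second moments of $\lambda$ is $\frac{\eps^2}{n+2}\mathrm{Id}+\OO(\eps^4)$. Thus
\[
\int s\,d\nu_y=s(y)+\frac{\eps^2}{2(n+2)}\Delta s(y)+\OO(\eps^4)\,,
\]
and likewise at $x$. We have $s(y)-s(x)=\rho$. Since $|\nabla s|=1$, the Bochner formula gives $\partial_s\Delta s=-|\nabla^2s|^2-\Ric(\nabla s,\nabla s)$. By \eqref{eq:metric}, $\nabla^2s=0$ at $x$. So $\Delta s(y)-\Delta s(x)=-\rho\Ric_x(v,v)+\OO(\eps^2)$, which proves \eqref{eq:m}.
\end{proof}

\end{document}
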